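# On the Threshold Property in queueing intensity control: A short proof via Chebyshev's sum inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Niño-Mora (1998), the Threshold Property of throughput-WIP (Work-in-Process) performance in the intensity control model of Chen and Yao (1990). The assumptions are the original ones: input capacity is positive and nonincreasing, and output capacity is nondecreasing and concave, with vanishing increments. We compare the tail probabilities of the queue length under two policies and apply Chebyshev's sum inequality. No value function, dual solution or determinant is needed. We obtain (a) the critical costs, as weighted means of the marginal output capacities; (b) the optimality of threshold policies at those costs, and hence at all positive costs; (c) the same results for time averages, over policies whose averages exist. We also correct one clause of the original statement: returns always diminish, but they do so strictly at every step if and only if the second marginal output capacity is smaller than the first.

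**Key words.** Queueing intensity control, threshold optimality, achievable performance region, Chebyshev's sum inequality.

## 1 Introduction

Why is a cap on WIP the most economical way to obtain throughput from a queue? Why does each further unit of WIP buy less throughput? Niño-Mora (1998) answered both questions for the model of Chen and Yao (1990) by proving the *Threshold Property*: the performance pairs of threshold policies trace a concave polygonal line, which no admissible policy can cross.

The proofs known to us work with marginal values. Chen and Yao establish threshold optimality by analyzing the tridiagonal system that marginal values satisfy under a threshold policy. Niño-Mora (1998) builds on their determinant recursions and limit results. He adds an LP value decomposition and several inductions on ratios of marginal measures. Niño-Mora (2002) treats admission control of birth-death queues through partial conservation laws, with recursions for marginal workloads and costs; see also the review in Niño-Mora (2026). Dynamic programming offers another route, by propagating concavity of the value function (see Stidham (1985) and Glasserman and Yao (1994)). That route yields an optimal threshold, and leaves the critical costs and their limit to a further analysis.

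In this paper we work instead with the discounted tail probabilities of the queue length. Throughput and WIP are linear in them, apart from a term for idleness, and they satisfy a three-term flow balance recursion. Let $w$ be the increasing solution of the homogeneous recursion with $w_0=0$ and $w_1=1$. The proof rests on two observations.

1. Raising the threshold from $b-1$ to $b$ adds a positive multiple of $(w_1,\dots,w_b)$ to the first $b$ tail probabilities, and changes no others. This gives diminishing returns.
2. Up to level $b$, the difference between the tail probabilities of the $b$-threshold policy and those of any other policy, corrected for idleness and divided by $w$, is nonincreasing. So are the marginal output capacities. Chebyshev's sum inequality then gives optimality.

Several ingredients are borrowed. The flow balance equations and the LP argument of Section 2 are from Niño-Mora (1998). His Lemma 14 already shows that a critical cost is a convex combination of marginal capacities. Our formula (6) can also be obtained by unrolling the recursion in his Lemma 9, which goes back to Chen and Yao. Time-average comparisons of successive thresholds go back to Naor (1969) and Knudsen (1972). Our Lemma 1(a) is the classical Wronskian comparison for difference equations. We have not seen observation 2 used for this problem before. Every result we use is proved below.

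Section 2 recalls the Threshold Property, Section 3 describes the model, and Section 4 states the theorem. The proof occupies Section 5 (diminishing returns) and Section 6 (optimality). Section 7 passes to time averages. Appendix A proves three standard facts.

## 2 The Threshold Property and its LP consequences

Let each policy $u$ in a class $\mathcal U$ have a throughput-WIP pair $(\tilde\mu^u,\tilde L^u)\ge \mathbf 0$. Suppose $\mathcal U$ contains a family of threshold policies, labeled $b=0,1,\dots$.

**Definition 1 (Threshold Property; Niño-Mora (1998))** The *Threshold Property* consists of the following conditions:

(i) $\tilde\mu^b$ and $\tilde L^b$ are strictly increasing in $b$;

(ii) the *critical costs* $c^b=(\tilde\mu^b-\tilde\mu^{b-1})/(\tilde L^b-\tilde L^{b-1})$, $b\ge1$, are strictly decreasing;

(iii) $c^b\to0$ as $b\to\infty$;

(iv) some policy $u_0$ minimizes WIP among the policies with zero throughput, and $\tilde L^{u_0}\ge\tilde L^0$, with strict inequality if and only if $\tilde\mu^0>0$.

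Put $c^0=\tilde\mu^0/(\tilde L^0-\tilde L^{u_0})$ if $\tilde\mu^0>0$, and $c^0=0$ otherwise. Put $d^b=\tilde\mu^b-c^b\tilde L^b$ for $b\ge0$. The remaining conditions are that, for every $u\in\mathcal U$,

(v) $\tilde\mu^u-c^0\tilde L^u\ge d^0$;

(vi) $\tilde\mu^u-c^b\tilde L^u\le d^b$ for all $b\ge1$.

We speak of the *weak* Threshold Property when (ii) is relaxed to "nonincreasing". The weak form suffices for optimization. Let $\mathcal P$ be the polygon of pairs $(\mu,L)\ge\mathbf 0$ satisfying the inequalities in (v) and (vi).

**Proposition 1 (Exact LP Formulation)** *Suppose the weak Threshold Property holds. Let $c>0$ and $b=\min\{j\ge0:c^{j+1}\le c\}$. Then $(\tilde\mu^b,\tilde L^b)$ maximizes $\mu-cL$ over $\mathcal P$, and the $b$-threshold policy maximizes $\tilde\mu^u-c\tilde L^u$ over $\mathcal U$.*

**Proof**
Every achievable pair lies in $\mathcal P$, and constraints $b$ and $b+1$ are tight at $(\tilde\mu^b,\tilde L^b)$. Write $c=t\,c^{b+1}+(1-t)\,c^b$. Then $0<t\le1$ if $b\ge1$, and $t\ge1$ if $b=0$. In both cases, adding these two constraints with multipliers $t$ and $1-t$ gives $\mu-cL\le\tilde\mu^b-c\tilde L^b$ on $\mathcal P$. □

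## 3 Model: A queue with controlled input and output

### Policies and assumptions

The queue length $L(t)$ starts at $L(0)=k$. Arrivals and departures are point processes without common jumps. A policy chooses their stochastic intensities, subject to
$$0\le\lambda(t)\le\bar\lambda_{L(t)},\qquad 0\le\mu(t)\le\bar\mu_{L(t)},$$
where $\bar\mu_0=0$. The class $\mathcal U$ consists of the adapted, stable policies that obey these limits. The *$b$-threshold policy* always serves at full capacity. It admits at full capacity when $L(t)<b$, and admits nobody otherwise.

Write $\delta_l=\bar\mu_l-\bar\mu_{l-1}$. The following are Assumptions 2 and 3 of Niño-Mora (1998).

**Assumption 1 (Output Capacity)** $\delta_1\ge\delta_2\ge\cdots\ge0$, *with* $\delta_1>0$ *and* $\delta_l\to0$.

**Assumption 2 (Input Capacity)** $\bar\lambda_0\ge\bar\lambda_1\ge\cdots>0$.

### Performance measures and flow balance

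For a discount rate $\alpha>0$, write $\langle Z\rangle=\alpha E\int_0^\infty e^{-\alpha t}Z(t)\,dt$. Throughput and WIP are $\tilde\mu=\langle\mu\rangle$ and $\tilde L=\langle L\rangle$. A superscript $u$ indicates the policy, and a superscript $k,u$ also indicates the initial state.

Define the tail and state probabilities, and the arrival and departure flows, by
$$x_l=\langle 1\{L\ge l\}\rangle,\quad p_l=x_l-x_{l+1},\quad A_l=\langle\lambda\,1\{L=l\}\rangle,\quad D_l=\langle\mu\,1\{L=l\}\rangle .$$
Note that $x_0=1$. The unused capacities, which measure *rejection* and *idleness*, are
$$R_l=\bar\lambda_lp_l-A_l\ge0,\qquad I_l=\bar\mu_lp_l-D_l\ge0 .$$
Since $\bar\mu_L=\sum_{l\ge1}\delta_l1\{L\ge l\}$, we have
$$\tilde L=\sum_{l\ge1}x_l,\qquad \tilde\mu=\sum_{l\ge1}\delta_lx_l-\sum_{l\ge1}I_l. \tag{1}$$
These series converge, because $EL(t)\le k+\bar\lambda_0t$ and $\bar\mu_l\le\delta_1l$.

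Counting crossings between states $l-1$ and $l$ gives the flow balance equations (Lemma 3 in Appendix A)
$$\alpha x_l+D_l-A_{l-1}=\alpha\,1\{l\le k\},\qquad l\ge1. \tag{2}$$
In terms of the operator
$$(By)_l=\alpha y_l+\bar\mu_l(y_l-y_{l+1})+\bar\lambda_{l-1}(y_l-y_{l-1}), \tag{3}$$
they read
$$(Bx)_l=\alpha\,1\{l\le k\}+I_l-R_{l-1},\qquad l\ge1. \tag{4}$$
The $b$-threshold policy has $I_l=0$ for all $l$, and $R_l=0$ for $l<b$.

## 4 The Threshold Property in the time-discounted case

For $\alpha\ge0$, let $w$ solve $Bw=0$ with $w_0=0$ and $w_1=1$. Thus
$$\bar\mu_l(w_{l+1}-w_l)=\alpha w_l+\bar\lambda_{l-1}(w_l-w_{l-1}),\qquad l\ge1, \tag{5}$$
and $w$ is strictly increasing, by induction. Define
$$c_\alpha^b=\frac{w_1\delta_1+\cdots+w_b\delta_b}{w_1+\cdots+w_b},\qquad b\ge1. \tag{6}$$
Let $m=\max\{l:\delta_l=\delta_1\}$, which is finite by Assumption 1.

**Theorem 1 (Threshold Property: Time-discounted Case)** *Suppose Assumptions 1 and 2 hold, and let $\alpha>0$ and $k\ge0$. Then:*

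(a) *$\tilde\mu^b$ and $\tilde L^b$ are strictly increasing in $b$ and, for $b\ge1$,*
$$\frac{\tilde\mu^{k,b}-\tilde\mu^{k,b-1}}{\tilde L^{k,b}-\tilde L^{k,b-1}}=c^b_\alpha=\frac{\tilde\mu^{b,b}-\tilde\mu^{b-1,b}}{\tilde L^{b,b}-\tilde L^{b-1,b}};$$

(b) *$c^1_\alpha=\cdots=c^m_\alpha>c^{m+1}_\alpha>c^{m+2}_\alpha>\cdots$, and $\delta_b\le c^b_\alpha\le\bar\mu_b/b\to0$;*

(c) *conditions (iv) and (v) hold, with $c^0=-\alpha$ if $k\ge1$ and $c^0=0$ if $k=0$;*

(d) *$\tilde\mu^u-c^b_\alpha\tilde L^u\le\tilde\mu^b-c^b_\alpha\tilde L^b$ for all $u\in\mathcal U$ and $b\ge1$.*

*Hence the weak Threshold Property always holds. The Threshold Property holds if and only if $\delta_2<\delta_1$, and it always holds for the subfamily of thresholds $0,m,m+1,\dots$.*

**Proof**
Parts (a) and (b) are proved in Section 5, and parts (c) and (d) in Section 6. The final assertions follow from them, since the pairs of thresholds $0,\dots,m$ are collinear. □

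**Remarks:**

1. The last ratio in (a) is the definition of the critical cost in Niño-Mora (1998).
2. Theorems 2 and 6 of that paper assert the strict condition (ii) without requiring $\delta_2<\delta_1$. This fails for the $M/M/2$ queue. Take $\bar\lambda_l=1$, $\bar\mu_l=\min(l,2)$ and $k=0$. Under thresholds $0$, $1$ and $2$ we have $\mu(t)=L(t)$, so $c^1=c^2=1$. The slip is in the strict inequality of Lemma 14(b) there. Part (b) identifies all such ties, and every other assertion of those two theorems is proved here as stated.

**Corollary 1 (Threshold Optimality and Min WIP)** *Under the hypotheses of Theorem 1, the conclusions of Proposition 1 hold. Moreover, for $b\ge1$ and $\mu\in[\tilde\mu^{b-1},\tilde\mu^b]$,*
$$\min\{\tilde L^u:\tilde\mu^u=\mu,\ u\in\mathcal U\}=\tilde L^{b-1}+(\mu-\tilde\mu^{b-1})/c^b_\alpha .$$

**Proof**
Proposition 1 applies, and Theorem 1(a, d) gives the lower bound on WIP. The policies $(b,s)$ of Proposition 2 below meet this bound at their own throughput. Each defines a Markov chain on $\{0,\dots,\max(k,b)\}$ whose rates are continuous in $s$. Their throughput therefore covers $[\tilde\mu^{b-1},\tilde\mu^b]$. □

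## 5 Diminishing returns

We need two comparison lemmas, one for the levels up to the threshold and one for the levels above it.

**Lemma 1 (Comparison with $w$)** *Let $b\ge1$, and let $y_0,\dots,y_{b+1}$ be real numbers with $y_0=0$.*

(a) *If $(By)_l\ge0$ for $1\le l\le b$, then $y_l/w_l$ is nonincreasing on $1\le l\le b+1$.*

(b) *If $(By)_l=0$ for $1\le l<b$ and $y_{b+1}=0$, then $y_l=\theta w_l$ for $l\le b$, where $\theta=(By)_b/(\bar\mu_bw_{b+1})$.*

**Proof**
(a) Put $K_l=y_lw_{l+1}-y_{l+1}w_l$. Expanding by (3) and using $Bw=0$,
$$\bar\mu_lK_l-\bar\lambda_{l-1}K_{l-1}=w_l(By)_l-y_l(Bw)_l\ge0,\qquad 1\le l\le b.$$
Since $K_0=0$, it follows that $K_1,\dots,K_b\ge0$.

(b) The sequences $y$ and $y_1w$ agree at $0$ and $1$. They obey the same recursion, so they agree up to $b$. Hence $(By)_b=(B(y-y_1w))_b=\bar\mu_b\,y_1w_{b+1}$. □

**Lemma 2 (Upper Tail)** *Suppose policy $v$ serves at full capacity and admits nobody in states $l\ge b$. Then $x^v_l\le x^u_l$ for every policy $u$ and every $l>b$.*

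**Proof**
By (2), $(\alpha+\bar\mu_l)x^u_l\ge\alpha1\{l\le k\}+\bar\mu_lx^u_{l+1}$, and for $l>b$ equality holds under $v$. The claim is clear for $l>\max(k,b)$, where $x^v_l=0$. It follows for the remaining $l$ by downward induction. □

For $b\ge1$ and $0\le s\le1$, let $(b,s)$ be the $b$-threshold policy with its input intensity in state $b-1$ reduced to $s\bar\lambda_{b-1}$. Thus $(b,0)$ is the $(b-1)$-threshold policy.

**Proposition 2 (Raising the Threshold)** *For $v=(b,s)$,*
$$\tilde\mu^b-\tilde\mu^v=\theta\sum_{l=1}^bw_l\delta_l,\qquad \tilde L^b-\tilde L^v=\theta\sum_{l=1}^bw_l,\qquad\text{where }\ \theta=\frac{(1-s)\bar\lambda_{b-1}\,p^v_{b-1}}{\bar\mu_bw_{b+1}}. \tag{7}$$

**Proof**
Let $y=x^b-x^v$. Lemma 2, applied in both directions, gives $y_l=0$ for $l>b$. By (4), $(By)_l=0$ for $1\le l<b$, and $(By)_b=R^v_{b-1}=(1-s)\bar\lambda_{b-1}p^v_{b-1}$. Now apply Lemma 1(b) and (1). □

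**Proof of Theorem 1(a, b)**
(a) Take $s=0$ in (7). Under the $(b-1)$-threshold policy, state $b-1$ is reachable from every state, so $\theta>0$. This proves strict monotonicity and the first equality.

For the second equality, let $y=x^{b,b}-x^{b-1,b}$. Then $y_l=0$ for $l>b$, and (4) gives $(By)_l=\alpha1\{l=b\}$ for $1\le l\le b$. Lemma 1(b) and (1) apply as before.

(b) By (6), $c^b_\alpha$ is a mean of $\delta_1\ge\cdots\ge\delta_b$ with positive weights, so $c^b_\alpha\ge\delta_b\ge\delta_{b+1}$. The next mean $c^{b+1}_\alpha$ is a proper convex combination of $c^b_\alpha$ and $\delta_{b+1}$. Hence $c^{b+1}_\alpha\le c^b_\alpha$, with equality exactly when $\delta_1=\cdots=\delta_{b+1}$, that is, when $b<m$.

Chebyshev's inequality (Lemma 4), applied with unit weights to the nonincreasing sequences $\delta$ and $-w$, gives $c^b_\alpha\le(\delta_1+\cdots+\delta_b)/b=\bar\mu_b/b$. This tends to $0$ because $\delta_l\to0$. □

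## 6 Threshold optimality via Chebyshev's inequality

**Proof of Theorem 1(c)**
Summing (2) over $l$ gives
$$\tilde\mu^u+\alpha\tilde L^u=\alpha k+\sum_{l\ge0}A^u_l\ \ge\ \alpha k, \tag{8}$$
with equality for the $0$-threshold policy. Let $u_0$ set both intensities to zero, so that its pair is $(0,k)$. By (8), zero throughput forces $\tilde L^u\ge k$, and $\tilde\mu^0=\alpha(k-\tilde L^0)$. This proves (iv).

If $k\ge1$, then $\tilde\mu^0>0$ and $c^0=-\alpha$, so (v) is (8). If $k=0$, then (v) says only that $\tilde\mu^u\ge0$. □

**Proof of Theorem 1(d)**
Fix $u$ and $b$. Write $c=c^b_\alpha$ and $y=x^b-x^u$, and let $I$ and $R$ refer to policy $u$. By (1), we must show that
$$G=\sum_{l\ge1}(\delta_l-c)\,y_l+\sum_{l\ge1}I_l\ \ge\ 0 .$$

*Step 1: Levels above $b$.* For $l>b$ we have $\delta_l\le c$ by part (b), and $y_l\le0$ by Lemma 2. These terms are nonnegative, so
$$G\ge\sum_{l=1}^b(\delta_l-c)\,y_l+\sum_{l=1}^bI_l. \tag{9}$$

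*Step 2: Idleness.* Choose $e_0,\dots,e_{b+1}$ with $e_0=e_{b+1}=0$ and $(Be)_l=I_l$ for $1\le l\le b$. To construct it, solve this recursion forward from the initial values $0,0$, and subtract the multiple of $w$ that cancels the last entry. By Lemma 1(a), $e_l/w_l\ge e_{b+1}/w_{b+1}=0$, so $e\ge0$. Summing (3) by parts and using Assumption 2,
$$\sum_{l=1}^bI_l=\sum_{l=1}^b(\alpha+\delta_l+\bar\lambda_{l-1}-\bar\lambda_l)\,e_l+\bar\lambda_be_b\ \ge\ \sum_{l=1}^b(\delta_l-c)\,e_l. \tag{10}$$

*Step 3: Levels up to $b$.* Let $z=y+e$. Then $z_0=0$, and (4) gives
$$(Bz)_l=(R_{l-1}-I_l)+I_l=R_{l-1}\ge0,\qquad 1\le l\le b.$$
By Lemma 1(a), $z_l/w_l$ is nonincreasing. So is $\delta_l-c$, and $\sum_{l=1}^bw_l(\delta_l-c)=0$ by (6). Hence (9), (10) and Chebyshev's inequality with weights $w_l$ give
$$G\ \ge\ \sum_{l=1}^bw_l\,(\delta_l-c)\,\frac{z_l}{w_l}\ \ge\ 0. \qquad\square$$

**Remark:** Apart from bounding the arrival rate, the monotonicity in Assumption 2 is used only in (10). If the server may not idle, then $e=0$ and Step 2 disappears. Among such policies, part (d) therefore holds for any bounded positive input capacities.

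## 7 The time-average case

As in Niño-Mora (1998), we now consider the admissible policies for which the limits
$$\bar\mu^u=\lim_{T\to\infty}\frac1T\int_0^TE_u\,\mu(t)\,dt,\qquad \bar L^u=\lim_{T\to\infty}\frac1T\int_0^TE_u\,L(t)\,dt$$
exist and are finite. Put $\pi_j=\prod_{i=1}^j\bar\lambda_{i-1}/\bar\mu_i$, with $\pi_0=1$. At $\alpha=0$, recursion (5) gives $w_l=\pi_0+\cdots+\pi_{l-1}$, so (6) is an explicit formula for $c^b_0$.

**Theorem 2 (Threshold Property: Time-average Case)** *Suppose Assumptions 1 and 2 hold. Over the policies just described, $(\bar\mu^u,\bar L^u)$ has the weak Threshold Property, with $c^0=d^0=0$ and critical costs $c^b_0=\lim_{\alpha\to0}c^b_\alpha$. Theorem 1(b), the final assertions of Theorem 1, and Corollary 1 remain valid with $\alpha=0$ and time averages.*

**Proof**
Let $\alpha\to0$. By Lemma 5, $(\tilde\mu^u,\tilde L^u)\to(\bar\mu^u,\bar L^u)$ for each policy. Each $w_l$ is a polynomial in $\alpha$, so $c^b_\alpha\to c^b_0$. Thus Theorem 1(d) passes to the limit, which gives (vi).

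Identities (7) also pass to the limit, since the stationary law of policy $(b,s)$ is proportional to $(\pi_0,\dots,\pi_{b-1},s\pi_b)$. For $s=0$ we get $\theta\to\pi_b/(w_bw_{b+1})>0$. This gives (i) and identifies the critical costs as $c^b_0$.

The proof of Theorem 1(b) applies unchanged at $\alpha=0$. The $0$-threshold policy has pair $(0,0)$, so it serves as $u_0$, and (iv) and (v) are immediate. Finally, the stationary law above is continuous in $s$, so the proof of Corollary 1 applies. □

## A Three standard facts

**Lemma 3 (Flow Balance)** *Equations (2) hold under every admissible policy.*

**Proof**
The difference $1\{L(t)\ge l\}-1\{k\ge l\}$ equals the number of jumps from $l-1$ to $l$ up to time $t$, minus the number from $l$ to $l-1$. By the definition of stochastic intensity,
$$P\{L(t)\ge l\}-1\{k\ge l\}=E\int_0^t\big[\lambda(r)1\{L(r)=l-1\}-\mu(r)1\{L(r)=l\}\big]\,dr .$$
The integrand is bounded. Multiply by $\alpha^2e^{-\alpha t}$, integrate over $t\ge0$, and apply Fubini's theorem. □

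**Lemma 4 (Chebyshev's Sum Inequality; see Hardy, Littlewood and Pólya (1952))** *If $q_1,\dots,q_b>0$, and $f$ and $g$ are nonincreasing on $\{1,\dots,b\}$, then*
$$\sum_l q_l\,\sum_l q_lf_lg_l\ \ge\ \sum_l q_lf_l\,\sum_l q_lg_l .$$

**Proof**
The difference between the two sides is $\sum_{i<j}q_iq_j(f_i-f_j)(g_i-g_j)\ge0$. □

**Lemma 5 (Abelian Limit)** *Let $f\ge0$ be measurable and locally bounded, and let $F(t)=\int_0^tf$. If $F(t)/t\to\ell<\infty$, then $\alpha\int_0^\infty e^{-\alpha t}f(t)\,dt\to\ell$ as $\alpha\to0$.*

**Proof**
The expression equals $\int_0^\infty re^{-r}\,\frac{F(r/\alpha)}{r/\alpha}\,dr$. Since $F(t)/t$ is bounded, dominated convergence applies. □
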